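# Sharp dimension-free rates for the nonmonotone variable metric Barzilai-Borwein method on convex composite problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the nonmonotone variable metric Barzilai-Borwein method of Guo, Xu, Zhu and Zhang for minimizing the sum of a function with $L$-Lipschitz gradient and a closed convex function. Their convergence theorem gives no rate. For convex problems with a solution, and arbitrary metrics with spectra in $[\mu_{\min},\mu_{\max}]$, we prove that the objective gap is $O(k^{-p})$ with an explicit $p>0$. The constant involves neither the dimension nor the size of a level set. We determine exactly the best exponent that is valid for all $L$. We also show that the gap is $o(1/k)$, and that the iterates converge weakly in any Hilbert space, if the condition numbers $\kappa_k$ of the metrics satisfy $\sum_k(\kappa_k-1)^2/(k+1)<\infty$. This weakens the usual requirement $\sum_k(\kappa_k-1)<\infty$. For nonincreasing bounds $\kappa_k$, the new condition is necessary both for a dimension-free $O(1/k)$ bound and for guaranteed weak convergence. The lower bounds use a nonsmooth term and a dimension that is infinite or grows with $k$.

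**Keywords:** variable metric; Barzilai-Borwein method; nonmonotone line search; worst-case rate

**Mathematics Subject Classification:** 65K10, 90C25, 90C30

## 1. Introduction

This paper concerns the composite problem

$$\min_{x\in X}\ \phi(x)=f(x)+h(x),\tag{1.1}$$

where $X$ is $R^n$ or any real Hilbert space, $\nabla f$ is Lipschitz continuous with constant $L\ge0$, and $h$ is proper, convex and lower semicontinuous.

When $h$ is the indicator function of a convex set, a standard solver is the spectral projected gradient method [1]. It combines the Barzilai-Borwein (BB) stepsize [2] with the nonmonotone line search of Grippo et al. [3]. Wright et al. [4] applied the same ideas to $l_1$ and other regularizers. Hager et al. [5] and Huang and Liu [6] proved sublinear rates for such methods on convex problems. For nonconvex problems, Kanzow and Lehmann [7] and Jia and Wang [8] obtained convergence of the iterates under the Kurdyka-Łojasiewicz property. In these works the metric is a multiple of the identity.

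For variable metrics $D_k$ and convex $f$, the results known to us are of two kinds. Those of the first kind allow arbitrary uniformly bounded metrics. For example, Lee and Wright [9] obtained an $O(1/k)$ bound, whose constant involves the largest distance from a point of the initial level set to the solution set. This quantity can be infinite, and it is not controlled by the initial distance to a solution.

Results of the second kind restrict the metrics. Combettes and Vũ [10, 11], Bonettini and Prato [12], Bonettini et al. [13] and Salzo [14] use conditions such as

$$D_{k+1}\preceq(1+\zeta_k)D_k\ \text{ with }\sum_k\zeta_k<\infty,\qquad\text{or}\qquad\sum_k(\kappa_k-1)<\infty,\tag{1.2}$$

where $\kappa_k$ bounds the condition number of $D_k$. Under such conditions the iterates converge weakly, and the rates $O(1/k)$ and $o(1/k)$ are available for monotone line searches [12–14].

Guo et al. [15] combined arbitrary metrics with spectra in $[\mu_{\min},\mu_{\max}]$ and the nonmonotone rule of Amini et al. [16]. This rule has a memory $M$, a weight $\eta$ and a decrease parameter $\gamma$. Their main result [15, Theorem 3.1] says that, for $\phi$ bounded below, the search directions tend to zero and the objective values converge. Limit points are therefore stationary, and they solve (1.1) when $f$ is convex.

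We make this theorem quantitative without changing the method. Put

$$\kappa=\frac{\mu_{\max}}{\mu_{\min}},\qquad \chi=\frac{(\sqrt\kappa-1)^2}{2\sqrt\kappa},\qquad \sigma_*=\frac\gamma2(1-\eta)^{M-1},\tag{1.3}$$

with $0^0=1$. Theorem 3.1 bounds the sum of the squared directions without convexity of $f$. Our main results concern convex $f$, when (1.1) has a solution and $\kappa>1$.

- **Arbitrary metrics.** The objective gap is $O(k^{-p})$, with an explicit $p>0$ and a dimension-free constant (Theorem 3.2). The exponent satisfies
$$p\ge p_*:=\frac{\sigma_*}{\sigma_*+\chi}.$$
No exponent larger than $p_*$ is valid for all $L$, even with the BB stepsize (Theorem 4.1 and Corollary 4.1). In infinite dimension the iterates can be unbounded.
- **Restricted metrics.** The rate $o(1/k)$ and weak convergence hold under a condition that contains both cases of (1.2). In particular, $\sum_k(\kappa_k-1)^2/(k+1)<\infty$ suffices (Theorem 3.3). For nonincreasing bounds $\kappa_k$, this is also necessary for a dimension-free $O(1/k)$ bound and for guaranteed weak convergence (Theorem 4.2).

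Section 2 recalls the method. Section 3 proves the upper bounds, Section 4 constructs the examples that show their sharpness, and Section 5 concludes.

We write $\|x\|_D^2=\langle Dx,x\rangle$. The set of self-adjoint operators $D$ with $\mu_{\min}I\preceq D\preceq\mu_{\max}I$ is denoted by $\mathcal M$, where $\mu_{\min}>0$. In Section 3, $C$ and $c$ are positive constants that may change from line to line. Unless stated otherwise, they depend only on $L$ and the parameters in Step 0 below.

## 2. The method

Given $x_k$, $\alpha_k\in[\alpha_{\min},\alpha_{\max}]$ and $D_k\in\mathcal M$, let $B_k=\alpha_kD_k$. The search direction is

$$d_k=\arg\min_{d}\Big\{\langle\nabla f(x_k),d\rangle+\tfrac12\|d\|_{B_k}^2+h(x_k+d)\Big\}.\tag{2.1}$$

Define

$$W_k=\phi(x_{l(k)})=\max_{0\le j\le\min\{k,M-1\}}\phi(x_{k-j}),\qquad R_k=\eta W_k+(1-\eta)\phi(x_k),$$

where $l(k)$ is an index attaining the maximum. A step length $\lambda$ is acceptable if

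$$\phi(x_k+\lambda d_k)\le R_k-\frac\gamma2\lambda\|d_k\|_{B_k}^2.\tag{2.2}$$

**Algorithm 1** ([15]).

- **Step 0:** Fix $\gamma,\rho\in(0,1)$, $\eta\in[0,1]$, an integer $M\ge1$, $0<\alpha_{\min}\le\alpha_{\max}$ and $0<\mu_{\min}\le\mu_{\max}$.
- **Step 1:** Take $x_0\in\operatorname{dom}h$ and set $k=0$.
- **Step 2:** Choose $\alpha_k\in[\alpha_{\min},\alpha_{\max}]$ and $D_k\in\mathcal M$, and solve (2.1).
- **Step 3:** Let $\lambda_k$ be the largest of $1,\rho,\rho^2,\dots$ that satisfies (2.2).
- **Step 4:** Put $s_k=\lambda_kd_k$ and $x_{k+1}=x_k+s_k$. Increase $k$ by one and return to Step 2.

If $d_k=0$, then $x_k$ is stationary and the sequence stays constant, so we regard every run as infinite. The BB choice of $\alpha_k$ for $k\ge1$ is

$$\alpha_k=\min\Big\{\alpha_{\max},\max\Big\{\alpha_{\min},\frac{\langle s_{k-1},\nabla f(x_k)-\nabla f(x_{k-1})\rangle}{\|s_{k-1}\|^2}\Big\}\Big\}.\tag{2.3}$$

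Our upper bounds hold for every choice in Step 2. Our examples obey (2.3).

## 3. Convergence analysis

Let $\beta_{\min}=\alpha_{\min}\mu_{\min}$ and

$$g_k=-B_kd_k,\qquad a_k=-\langle g_k,s_k\rangle=\lambda_k\|d_k\|_{B_k}^2,\qquad \delta_k=W_k-W_{k+M}.$$

The optimality condition for (2.1) is $w_k:=g_k-\nabla f(x_k)\in\partial h(x_k+d_k)$. Hence

$$\varepsilon_k:=h(x_k)-h(x_k+d_k)+\langle w_k,d_k\rangle\ge0.$$

The descent lemma and the convexity of $h$ give, for $\lambda\in[0,1]$,

$$\phi(x_k+\lambda d_k)\le\phi(x_k)-\lambda\big(\varepsilon_k+\|d_k\|_{B_k}^2\big)+\frac L2\lambda^2\|d_k\|^2.\tag{3.1}$$

The first lemma adapts the backward induction of [3], in the quantitative form of [8, Proposition 5.1].

**Lemma 3.1.** *We have $\lambda_k\ge\min\{1,\rho\beta_{\min}/L\}$, and $\{W_k\}$ is nonincreasing. With $K=1+L/(\gamma\beta_{\min})$,*

$$\frac\gamma2a_k\le K^{M-1}\delta_k,\qquad \|d_k\|^2+\varepsilon_k+W_k-\phi(x_k)\le C\delta_k.\tag{3.2}$$

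*Proof.* Since $R_k\ge\phi(x_k)$, (3.1) shows that every $\lambda\le\min\{1,\beta_{\min}/L\}$ is acceptable. This gives the bound on $\lambda_k$. Also $\phi(x_{k+1})\le R_k\le W_k$, so $W_{k+1}\le W_k$.

Fix $k$ and put $b_j=W_k-\phi(x_j)\ge0$ for $j\ge k$. By (2.2), $b_{j+1}\ge\gamma a_j/2$. Using (3.1) and $\|s_j\|^2\le a_j/\beta_{\min}$, we get

$$b_j+\lambda_j\varepsilon_j\le b_{j+1}+\frac{La_j}{2\beta_{\min}}\le Kb_{j+1}.$$

One of $b_{k+1},\dots,b_{k+M}$ equals $\delta_k$. Therefore $\gamma a_k/2\le b_{k+1}\le K^{M-1}\delta_k$ and $b_k+\lambda_k\varepsilon_k\le K^M\delta_k$. The lower bound on $\lambda_k$ now gives (3.2). □

When $\eta<1$, the accumulated decrease has a lower bound that does not involve $L$. Its constant will determine the exponent $p_*$.

**Lemma 3.2.** *For all $k<N$,*

$$\sigma_*\sum_{j=k}^{N-1}a_j\le W_k-\phi(x_N).$$

*Proof.* Inequality (2.2) reads

$$\phi(x_{j+1})\le(1-\eta)\phi(x_j)+\eta\phi(x_{l(j)})-\frac\gamma2a_j.$$

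Consider a Markov chain on the indices that starts at $N$. From $j+1>k$ it moves to $j$ with probability $1-\eta$ and to $l(j)$ with probability $\eta$. It stops on reaching an index at most $k$.

Each move lowers the index by at least $1$ and at most $M$. Thus the objective value at the final index is at most $W_k$. Taking expectations gives

$$\phi(x_N)\le W_k-\frac\gamma2\sum_{j=k}^{N-1}\Pr(\text{the chain visits }j+1)\,a_j.$$

For $k<t\le N$, the chain must enter $\{t,\dots,t+M-1\}$. From its entry point it reaches $t$ by unit moves with probability at least $(1-\eta)^{M-1}$. The claim follows. □

From now on, let

$$\sigma=\max\Big\{\sigma_*,\ \frac{\gamma}{2MK^{M-1}},\ 1-\frac{L}{2\beta_{\min}}\Big\}>0.\tag{3.3}$$

The next statement contains [15, Theorem 3.1] and does not require $f$ to be convex.

**Theorem 3.1.** *If $\phi$ is bounded below, then $\{W_k\}$ and $\{\phi(x_k)\}$ have a common limit $\bar\phi$, and*

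$$\sigma\sum_{j\ge k}a_j\le W_k-\bar\phi\qquad\text{for all }k.\tag{3.4}$$

*In particular, $\sum_k\|d_k\|^2\le C(\phi(x_0)-\inf\phi)$.*

*Proof.* Let $\bar\phi=\lim W_k$. Then $\sum_{j\ge k}\delta_j\le M(W_k-\bar\phi)$, so (3.2) gives $\phi(x_k)\to\bar\phi$.

It remains to check (3.4) for each of the three numbers in (3.3). For the first, let $N\to\infty$ in Lemma 3.2. For the second, sum the first inequality of (3.2). For the third, sum the inequality $\phi(x_{j+1})\le\phi(x_j)-(1-L/(2\beta_{\min}))a_j$, which follows from (3.1). □

In the rest of this section, $f$ is convex and $x^*$ is any solution of (1.1). Write

$$\phi^*=\phi(x^*),\qquad F_k=W_k-\phi^*,\qquad Q=\|x_0-x^*\|^2+\phi(x_0)-\phi^*.$$

Then $0\le\phi(x_k)-\phi^*\le F_k$ and $\delta_k=F_k-F_{k+M}\le F_k$.

**Lemma 3.3.** *For all $k$ and all $x\in X$,*

$$F_k\le\langle g_k,x_k-x^*\rangle+C\delta_k,\tag{3.5}$$

$$2\langle g_k,x\rangle\langle s_k,x\rangle\le\chi a_k\|x\|^2.\tag{3.6}$$

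*Proof.* Add the subgradient inequalities for $f$ at $x_k$ and for $h$ at $x_k+d_k$. This gives

$$\phi^*\ge\phi(x_k)-\varepsilon_k+\langle g_k,x^*-x_k\rangle,$$

and (3.5) follows from (3.2).

Inequality (3.6) combines the inequalities of Kantorovich and Buzano [17], whose short proofs we include. With $b=\alpha_k\mu_{\min}$, the operator $(\kappa bI-B_k)(B_k-bI)$ is positive semidefinite. Hence

$$(1+\kappa)b\|d_k\|_{B_k}^2\ge\|g_k\|^2+\kappa b^2\|d_k\|^2\ge2\sqrt\kappa\,b\|g_k\|\|d_k\|.$$

That is, $\|g_k\|\|s_k\|\le(1+\chi)a_k$. The vector $2\langle s_k,x\rangle x-\|x\|^2s_k$ has norm $\|x\|^2\|s_k\|$. Taking its inner product with $g_k$ yields

$$2\langle g_k,x\rangle\langle s_k,x\rangle+a_k\|x\|^2\le(1+\chi)a_k\|x\|^2.\qquad\square$$

With arbitrary metrics the iterates may move away from $x^*$. The next proof shows that their distance to $x^*$ grows at most like a fixed power of $1/F_k$.

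**Theorem 3.2.** *Let $f$ be convex, let (1.1) have a solution $x^*$, and put $p=\sigma/(\sigma+\chi)$. Every run of Algorithm 1 satisfies*

$$\phi(x_k)-\phi^*\le\frac{CQ}{(k+1)^{p}},\qquad \|d_k\|^2\le\frac{CQ}{(k+1)^{p}},\qquad \min_{j\le k}\|d_j\|^2\le\frac{CQ}{(k+1)^{1+p}}.\tag{3.7}$$

*Proof.* We first bound $F_k$, and may restrict attention to indices with $F_k>0$. Put $Q_k=\|x_k-x^*\|^2+F_0$, so that $Q_0=Q$.

We claim that

$$2F_k\langle s_k,x_k-x^*\rangle\le\chi a_k\|x_k-x^*\|^2+C\delta_k\|s_k\|\|x_k-x^*\|.$$

This is trivial if the left side is nonpositive. Otherwise, multiply (3.5) by $2\langle s_k,x_k-x^*\rangle$ and apply (3.6).

Next, $\|s_k\|^2\le C\delta_k\le CF_k$, $\|x_k-x^*\|\le Q_k/\sqrt{F_0}$ and $\sqrt{F_0F_k}\le Q_k$. Therefore

$$Q_{k+1}=Q_k+2\langle s_k,x_k-x^*\rangle+\|s_k\|^2\le Q_k\Big(1+\chi\frac{a_k}{F_k}+C\frac{\delta_k}{\sqrt{F_0F_k}}\Big).\tag{3.8}$$

The last terms have a bounded sum, because

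$$\sum_{j<k}\frac{\delta_j}{\sqrt{F_j}}\le2\sum_{j<k}\big(\sqrt{F_j}-\sqrt{F_{j+M}}\big)\le2M\sqrt{F_0}.$$

Let $T_j=\sigma\sum_{i\ge j}a_i$. By (3.4), $F_j\ge\max\{T_j,F_k\}$ for $j\le k$. Hence

$$\sigma\sum_{j<k}\frac{a_j}{F_j}=\sum_{j<k}\frac{T_j-T_{j+1}}{F_j}\le\int_0^{F_0}\frac{dt}{\max\{t,F_k\}}=1+\log\frac{F_0}{F_k}.$$

Multiplying the inequalities (3.8), we obtain

$$Q_k\le CQ\,(F_0/F_k)^{\chi/\sigma}.\tag{3.9}$$

On the other hand, (3.5), $\|g_k\|\le C\sqrt{\delta_k}$ and $\delta_k\le F_0$ give $F_k\le C\sqrt{\delta_kQ_k}$. Put $u_k=F_k/F_0$ and note that $1/p=1+\chi/\sigma$. Then (3.9) yields

$$u_k-u_{k+M}\ge c\,\frac{F_0}{Q}\,u_k^{1+1/p}.$$

By the convexity of $u\mapsto u^{-1/p}$, we have $u_{k+M}^{-1/p}\ge u_k^{-1/p}+cF_0/Q$ whenever $u_{k+M}>0$. Since $u_k\le1$ and $F_0\le Q$, it follows that $u_k^{-1/p}\ge c(k+1)F_0/Q$. Thus

$$F_k\le CF_0^{1-p}Q^p(k+1)^{-p}\le CQ(k+1)^{-p}.$$

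This proves the first bound in (3.7). By (3.4), $\sum_{j\ge i}\|d_j\|^2\le CF_i$. Taking $i=k$ and $i=\lfloor k/2\rfloor$ gives the other two. □

We now ask when the exponent $1$ is recovered. The metrics are compared with auxiliary operators $E_k$, which the algorithm does not need to know.

**Theorem 3.3.** *Let $f$ be convex and let (1.1) have a solution $x^*$. Suppose that there are $E_k\in\mathcal M$, $t_k>0$, $\kappa_k\ge1$ and $\zeta_k\ge0$ such that*

$$t_kE_k\preceq D_k\preceq\kappa_kt_kE_k,\qquad E_{k+1}\preceq(1+\zeta_k)E_k,\qquad S:=\sum_k\Big(\zeta_k+\frac{(\kappa_k-1)^2}{k+1}\Big)<\infty.$$

*Then, with $C$ depending also on $S$,*

$$\sum_kF_k+\sum_k(k+1)\|d_k\|^2\le CQ.\tag{3.10}$$

*Consequently, $\phi(x_k)-\phi^*\le CQ/(k+1)$ and $\phi(x_k)-\phi^*=o(1/k)$. Moreover, $\{x_k\}$ converges weakly to a solution.*

*Proof.* We may take $t_k$ to be the largest number with $t_kE_k\preceq D_k$, so that $t_k\in[1/\kappa,\kappa]$. The numbers $\tau_k=\lambda_k/(\alpha_kt_k)$ then lie in a fixed compact subset of $(0,\infty)$, and

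$$\|E_ks_k+\tau_kg_k\|=\|(E_k-D_k/t_k)s_k\|\le\mu_{\max}(\kappa_k-1)\|s_k\|.$$

Let $U_k=\|x_k-x^*\|_{E_k}^2$. By (3.2) and (3.5), there is a constant $c_0>0$ such that

$$\|x_{k+1}-x^*\|_{E_k}^2\le U_k-c_0F_k+C(\kappa_k-1)\sqrt{\delta_kU_k}+C\delta_k.$$

Replacing $E_k$ by $E_{k+1}$ increases the left side by at most $\zeta_k(2U_k+C\delta_k)$. Let $\vartheta_k$ be the $k$th term of the series $S$. Young's inequality gives

$$U_{k+1}\le U_k-c_0F_k+\frac{c_0}{2M}(k+1)\delta_k+C\delta_k+C\vartheta_kU_k.\tag{3.11}$$

Since $\delta_k=F_k-F_{k+M}$, we have

$$\sum_{k<N}(k+1)\delta_k\le M\sum_{k<N}F_k,\qquad\sum_k\delta_k\le MF_0.\tag{3.12}$$

Summing (3.11) therefore yields

$$U_N+\frac{c_0}2\sum_{k<N}F_k\le CQ+C\sum_{k<N}\vartheta_kU_k.$$

By the discrete Gronwall inequality, the left side is at most $CQ$ for all $N$. Together with (3.2) and (3.12), this proves (3.10). The two rates follow because $\{F_k\}$ is nonincreasing and summable.

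The rest is the variable metric Opial argument of [10]. The iterates are bounded, and their weak cluster points are solutions because $\phi$ is weakly lower semicontinuous. By (3.11), $U_{k+1}-U_k$ is bounded above by a nonnegative summable sequence. Hence $\|x_k-z\|_{E_k}$ converges for every solution $z$.

The positive operators $E_k/\prod_{j<k}(1+\zeta_j)$ are nonincreasing, so $E_k$ converges strongly to some $E\in\mathcal M$. Let $z,z'$ be weak cluster points. Expanding $\|x_k-z\|_{E_k}^2-\|x_k-z'\|_{E_k}^2$ shows that $\langle x_k,E_k(z-z')\rangle$ converges. Its limit equals both $\langle z,E(z-z')\rangle$ and $\langle z',E(z-z')\rangle$. Thus $z=z'$. □

The choices $E_k=D_k$ and $E_k=\mu_{\min}I$ cover the two conditions in (1.2). The experiments in [15] restrict the condition number to $1+1/k^2$. Theorem 3.3 permits $1+1/\log(k+2)$.

## 4. Worst-case examples

We first describe the directions that a metric can produce. Let $\nu=(\kappa-1)/(\kappa+1)$, so that $\nu^2=1-(1+\chi)^{-2}$.

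**Lemma 4.1.** *Let $d\ne0$, $\beta>0$ and $\|g+\beta d\|\le\nu'\beta\|d\|$. Then there is a self-adjoint $B$ with $Bd=-g$ and $(1-\nu')\beta I\preceq B\preceq(1+\nu')\beta I$.*

*Proof.* If $g=-\beta d$, take $B=\beta I$. Otherwise, let $T$ be a reflection, or the identity, that maps $d$ to a positive multiple of $-g-\beta d$. Take $B=\beta I+(\|g+\beta d\|/\|d\|)T$. □

If such a $B$ is positive definite and $g\in\nabla f(x)+\partial h(x+d)$, then $d$ solves (2.1) at $x$ with $B_k=B$. Note also that multiplying $f$, $h$ and all $B_k$ by the same positive number changes neither (2.1) nor (2.2).

The next lemma realizes any positive, strictly decreasing, convex sequence as a sequence of objective values. Like the classical lower bounds [18], it uses a supremum of linear functions and one new coordinate at each step.

**Lemma 4.2.** *Let $w>0$ and $H_0>H_1>\cdots>0$, with $\Delta_j=H_j-H_{j+1}$ nonincreasing. There are a lower semicontinuous sublinear function $h_0\ge0$ on $\ell^2$, with $h_0(0)=0$, and vectors $z_j,v_j$ such that*

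$$h_0(z_j)=H_j,\qquad v_j\in\partial h_0(z_j)\cap\partial h_0(z_{j+1}),$$

$$\|z_{j+1}-z_j\|^2=-\langle v_j,z_{j+1}-z_j\rangle=\Delta_j,\qquad\|z_j\|^2=w+\sum_{i<j}(2i+1)\Delta_i.\tag{4.1}$$

*The angle $\theta_j$ between $-v_j$ and $z_{j+1}-z_j$ satisfies*

$$\sin^2\theta_j=\frac{(H_j+j\Delta_j)^2}{H_j^2+\Delta_j\big(w+\sum_{i<j}(H_i+H_{i+1})\big)}.\tag{4.2}$$

*Proof.* Let $e_{-1},e_0,e_1,\dots$ be an orthonormal basis. Put $c_{-1}=\sqrt w$ and $\xi_{-1}=0$. For $i\ge0$, put

$$\xi_i=1/H_i,\qquad c_i=H_i\,(1/\Delta_i-1/\Delta_{i-1})^{1/2},$$

where $1/\Delta_{-1}=0$. Define $P_j=\sum_{i=-1}^jc_ie_i$ and $Z_j=\sum_{i=-1}^jc_i\xi_ie_i$. Summation by parts gives

$$\|Z_j\|^2=\frac1{\Delta_j},\qquad\langle P_j,Z_j\rangle=\frac{H_j}{\Delta_j}+j,\qquad\|P_j\|^2=w+\frac{H_j^2}{\Delta_j}+\sum_{i=0}^{j-1}(H_i+H_{i+1}).\tag{4.3}$$

Set $z_j=\sum_ic_i(1-H_j\xi_i)_+e_i$. Then $z_j=P_j-H_jZ_j$, $z_{j+1}-z_j=\Delta_jZ_j$ and $z_0=\sqrt w\,e_{-1}$.

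Let $\bar\xi_j=\langle P_j,Z_j\rangle/\|P_j\|^2$ and $Z_j^\perp=Z_j-\bar\xi_jP_j$. This vector is nonzero because its $e_{-1}$ component is nonzero. Put $v_j=-Z_j^\perp/\|Z_j^\perp\|^2$. Then $\langle v_j,P_j\rangle=0$, $\langle v_j,Z_j\rangle=-1$ and

$$\sin^2\theta_j=\frac{\langle P_j,Z_j\rangle^2}{\|P_j\|^2\|Z_j\|^2}.$$

Now (4.1) and (4.2) follow from (4.3).

Fix $k$ and let $\psi(\xi)=(H_k\xi-1)_+$. We have $(1-H_k\xi)_+=1-H_k\xi+\psi(\xi)$ and $\sum_{i=-1}^jc_i^2(\xi_i-\bar\xi_j)=0$. Therefore

$$\langle v_j,z_k\rangle=H_k-\frac1{\|Z_j^\perp\|^2}\sum_{i=-1}^jc_i^2(\xi_i-\bar\xi_j)\big(\psi(\xi_i)-\psi(\bar\xi_j)\big)\le H_k,$$

because $\psi$ is nondecreasing. Equality holds for $j\le k$, since $\psi$ then vanishes on $[0,\xi_j]$. Thus $h_0(z)=\max\{0,\sup_j\langle v_j,z\rangle\}$ has the required properties. □

**Theorem 4.1.** *Fix any parameters in Step 0 with $\kappa>1$, and let $p_*<q<1$. There are a convex problem (1.1) on a separable Hilbert space, with solution $0$ and with $L$ depending on $q$, and a run of Algorithm 1 obeying (2.3) with $\alpha_0=\alpha_{\max}$, such that for some $c>0$*

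$$\phi(x_k)-\phi^*\ge\frac c{(k+1)^{q}},\qquad\|d_k\|^2\ge\frac c{(k+1)^{1+q}},\qquad\|x_k\|\to\infty.\tag{4.4}$$

*If $1/(1+\chi)<q<1$, the same holds with $f=0$ and $\alpha_0=\alpha_{\min}$.*

*Proof.* We add three groups of variables to Lemma 4.2. An oscillating variable $u$ reduces the angle between the direction and the negative subgradient. Variables $t$ use up the increase that the nonmonotone test permits. Variables $r$ keep the BB quotient large.

*Step 1: Parameters.* Since $\sigma_*(1-q)<q\chi$ and $\sigma_*<1$, we can choose $A>1$ with

$$\frac{1-q}{qA}<\chi,\qquad\sigma_*A<1.\tag{4.5}$$

Put $\omega=\sqrt{q(A-1)}$. Let $m=M-1$ if $\eta>0$, and $m=0$ if $\eta=0$.

If $m=0$, put $\Gamma=1$ and $\pi_0=0$. If $m\ge1$, choose $\eta'\in(\rho^2\eta,\eta)$ and put $\Gamma=(1-\eta')^{-m}$ and $\pi_i=\Gamma(1-(1-\eta')^i)$. By (4.5), taking $\eta'$ close to $\eta$ when $m\ge1$, we have in both cases

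$$\Gamma>\frac{\gamma A}2,\qquad\pi_m=\Gamma-1,\qquad\pi_{i+1}-\pi_i=\eta'(\Gamma-\pi_i)\quad(0\le i<m).\tag{4.6}$$

Apply Lemma 4.2 with $w=1$ and $H_j=(j+1)^{-q}$. Then $\Delta_j\sim qj^{-1-q}$, and (4.2) gives $\sin^2\theta_j\to1-q^2$. Hence $\|v_j\|^2/\Delta_j\to q^{-2}$. Put $\ell_j=\sqrt{\Delta_j}$ and $u_j=(-1)^j\omega\ell_j/2$.

Let $\lambda$ be a small positive power of $\rho$, and consider only $j\ge j_0$. Below, $\epsilon$ denotes any quantity of the form $O(\sqrt\lambda)+o(1)$ as $j\to\infty$, where the $O$-constant is independent of $j$ and $\lambda$. Finitely many such quantities can be made uniformly small by fixing $\lambda$ small and then $j_0$ large.

*Step 2: The problem and the points.* For $x=(z,u,t,r)\in\ell^2\times R\times R^m\times\ell^2$, define

$$f(x)=\frac{u^2}q+\frac{\|t\|^2}{\lambda^3}+\frac1{2\lambda^5}\sum_j\big(r_j-(\lambda-\lambda^3)\ell_j\big)_+^2.$$

Let $h(x)=h_0(z)$ if $t\ge0$ and $r\ge0$, and $h(x)=+\infty$ otherwise. The function $f$ is convex with Lipschitz gradient, and $\phi\ge0=\phi(0)$.

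Write $e_i$ for the coordinate vectors of the relevant factor. Cycle $j$ consists of points $X_{j,0},\dots,X_{j,m}$ with targets $Y_{j,0},\dots,Y_{j,m}$. They are defined by

$$X_{j,0}=(z_j,u_j,0,\lambda\ell_je_j),\qquad Y_{j,m}=X_{j+1,0},$$

and, for $0\le i<m$,

$$Y_{j,i}=\big(z_{j+1},u_{j+1},\sqrt{\lambda(\pi_{i+1}-\pi_i)}\,\ell_je_{i+1},0\big),\qquad X_{j,i+1}=X_{j,i}+\lambda(Y_{j,i}-X_{j,i}).$$

Thus a cycle has $m$ short steps with step length $\lambda$, followed by one unit step. We show that these points, in order and starting from $x_0=X_{j_0,m}$, form a run.

*Step 3: The metrics.* At $X_{j,i}=(z,u,t,r)$, put $d=Y_{j,i}-X_{j,i}$ and $g=(v_j,2u/q,0,0)$.

The partial derivatives of $f$ in $t$ and $r$ are nonnegative. Exactly one of the $(t,r)$-coordinates of $Y_{j,i}$ is positive. That coordinate is zero at $X_{j,i}$, and so is the corresponding partial derivative. The normal cone of the constraints at $Y_{j,i}$ therefore contains the negative of the $(t,r)$-part of $\nabla f(X_{j,i})$. Hence $g\in\nabla f(X_{j,i})+\partial h(Y_{j,i})$.

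We have $u=u_j+O(\lambda\ell_j)$ and $d=(z_{j+1}-z_j,u_{j+1}-u_j,0,0)+O(\sqrt\lambda\,\ell_j)$. Consequently,

$$\frac{\|d\|^2}{\Delta_j}=1+\omega^2+\epsilon,\qquad\frac{\|g\|^2}{\Delta_j}=\frac{1+\omega^2}{q^2}+\epsilon,\qquad-\frac{\langle g,d\rangle}{\Delta_j}=A+\epsilon.\tag{4.7}$$

With $\beta=(1+\omega^2)/(q^2A)$, this gives

$$\frac{\|g+\beta d\|^2}{\beta^2\|d\|^2}=1-\Big(1+\frac{1-q}{qA}\Big)^{-2}+\epsilon<\nu^2$$

by (4.5). Lemma 4.1 provides $B$, with spectrum in $[(1-\nu)\beta,(1+\nu)\beta]$, for which $d$ solves (2.1). Moreover, $\|d\|_B^2=(A+\epsilon)\Delta_j$.

*Step 4: The line search.* Put $\Phi_j=H_j+u_j^2/q$. The function $h_0$ is affine on $[z_j,z_{j+1}]$. The $r$-term of $f$ is at most $\lambda\Delta_j/2$ at the points of cycle $j$. Hence

$$\Phi_j-\Phi_{j+1}=(1+\epsilon)\Delta_j,\qquad\phi(X_{j,i})=\Phi_j+(\pi_i+\epsilon)\Delta_j.$$

The unit step from $X_{j,m}$ lowers $\phi$ by $(\Gamma+\epsilon)\Delta_j$. It is accepted, because $\Gamma>\gamma A/2$.

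Now let $x_k=X_{j,i}$ with $i<m$ and $j>j_0$. The last $M=m+1$ iterates include $X_{j-1,m}$, and all of them belong to cycles $j-1$ and $j$. Thus $W_k=\Phi_j+(\Gamma+\epsilon)\Delta_j$ and

$$R_k=\Phi_j+\big(\pi_i+\eta(\Gamma-\pi_i)+\epsilon\big)\Delta_j.$$

For $\tau\in\{\lambda,\lambda/\rho\}$, (4.6) gives

$$\phi(x_k+\tau d)+\frac\gamma2\tau\|d\|_B^2=\Phi_j+\Big(\pi_i+\frac{\tau^2}{\lambda^2}\eta'(\Gamma-\pi_i)+\epsilon\Big)\Delta_j.$$

Since $\eta'<\eta<\eta'/\rho^2$ and $\Gamma-\pi_i\ge1$, the length $\lambda$ is accepted and $\lambda/\rho$ is rejected. The left side is convex in $\tau$ and is at most $R_k$ at $\tau=0$. All larger trial lengths are therefore rejected too, and $\lambda_k=\lambda$.

*Step 5: The BB rule.* Since $f$ is convex and separable, every coordinate contributes a nonnegative amount to the numerator in (2.3).

In a short step, $t_{i+1}$ contributes $2(\pi_{i+1}-\pi_i)\Delta_j$, while the denominator is $O(\lambda^2\Delta_j)$. In a unit step, $r_{j+1}$ contributes $\Delta_{j+1}/\lambda$, while the denominator is $O(\Delta_j)$. Every quotient is thus at least a fixed multiple of $1/\lambda$.

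Multiply $f$, $h$ and the operators $B$ by $\alpha_{\max}(\mu_{\min}+\mu_{\max})/(2\beta)$, which does not depend on $\lambda$. For small $\lambda$, rule (2.3) then gives $\alpha_k=\alpha_{\max}$ for all $k$, and $D_k=B_k/\alpha_{\max}$ belongs to $\mathcal M$. So the points form a run.

The iterate $x_k$ lies in a cycle $j\le j_0+k$, and its $z$-component lies in $[z_j,z_{j+1}]$, where $h_0\ge H_{j+1}$. Together with (4.7) and (4.1), this proves (4.4).

Finally, suppose that $q>1/(1+\chi)$. Then (4.5) holds with $A=1$. Keep only the variable $z$, and take $f=0$ and $x_k=z_{j_0+k}$. Step 3 applies with $\omega=0$, and (4.1) shows that every unit step is accepted. Rule (2.3) gives $\alpha_k=\alpha_{\min}$, so we rescale with $\alpha_{\min}$ in place of $\alpha_{\max}$. □

**Corollary 4.1.** *Fix the parameters in Step 0, with $\kappa>1$. Then $p_*$ is the largest exponent $p$ with the following property: for every $L$ there is a constant $C$, independent of $n$, such that*

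$$\phi(x_k)-\phi^*\le CQ(k+1)^{-p}$$

*for all $k$ and all runs on solvable convex problems (1.1) in $R^n$. For the subclass $f=0$, the largest exponent is $2\sqrt\kappa/(1+\kappa)$. Both statements remain true if only runs obeying (2.3) are considered.*

*Proof.* Theorem 3.2 gives both exponents, since $\sigma\ge\sigma_*$ always and $\sigma=1$ when $L=0$.

Given a larger $p$, apply Theorem 4.1 with $q<p$. For any $N$, restrict $f$, $h$ and the quadratic forms of the $D_k$ to the span of $x_0,\dots,x_N$. This subspace has dimension at most $N+1$, and it contains the solution $0$ and the directions $d_0,\dots,d_{N-1}$. The spectral bounds, the Lipschitz bound, $Q$, the BB quotients and the first $N$ steps are preserved. For large $N$, (4.4) contradicts the proposed bound. □

For the pure maximum rule, with $\eta=1$ and $M\ge2$, we have $p_*=0$. Each $L$ then has a positive exponent by Theorem 3.2, but no positive exponent serves all $L$. Any weight $\eta<1$ removes this defect.

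Our last result shows that the condition of Theorem 3.3 is exact for nonincreasing bounds.

**Theorem 4.2.** *Fix the parameters in Step 0 and a nonincreasing sequence $\kappa_k\in[1,\kappa]$. Consider the runs on solvable convex problems in which $D_k$ has condition number at most $\kappa_k$ for every $k$. The following statements are equivalent, whether or not (2.3) is imposed.*

*(a) $\sum_k(\kappa_k-1)^2/(k+1)<\infty$.*

*(b) For every $L$ there is a constant $C$, independent of $n$, such that all these runs in $R^n$ satisfy $\phi(x_k)-\phi^*\le CQ/(k+1)$.*

*(c) All these runs in $\ell^2$ converge weakly.*

*Proof.* Theorem 3.3 with $E_k=\mu_{\min}I$ shows that (a) implies (b) and (c).

Suppose that (a) fails. The numbers $\nu_j=(\kappa_j-1)/(\kappa_j+1)$ are then positive and nonincreasing, and $\sum_j\nu_j^2/(j+1)=\infty$. Apply Lemma 4.2 with

$$w=16,\qquad\Delta_j=\frac{\nu_j^2}{(j+1)(j+2)},\qquad H_j=\sum_{i\ge j}\Delta_i\le\frac{\nu_j^2}{j+1}.$$

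Since $H_j+j\Delta_j\le2\nu_j^2/(j+1)$, (4.2) gives $\sin^2\theta_j\le\nu_j^2/2$. Hence $\tan\theta_j\le\nu_j$. For $d=z_{j+1}-z_j$, (4.1) shows that $v_j+d$ is orthogonal to $d$, so $\|v_j+d\|\le\nu_j\|d\|$.

Lemma 4.1 gives $B_j$ with $B_jd=-v_j$ and spectrum in $[1-\nu_j,1+\nu_j]$. Its condition number is at most $\kappa_j$. With $f=0$ and $h=h_0$, every unit step is accepted and $x_j=z_j$. After rescaling by $\alpha_{\min}(\mu_{\min}+\mu_{\max})/2$, this is an admissible run with $\alpha_k\equiv\alpha_{\min}$, in agreement with (2.3). By (4.1), $\|z_j\|\to\infty$, so (c) fails.

To disprove (b), we suppress this fixed scaling factor. Fix $N$, and put

$$\hat v=\frac{H_Nz_N}{\|z_N\|^2},\qquad h=\max\{h_0,\langle\hat v,\cdot\rangle\}.$$

For $j\le N$ we have $\|z_j\|\le\|z_N\|$, so $\langle\hat v,z_j\rangle\le H_N\le H_j$. The first $N$ steps and the value of $Q$ are therefore unchanged.

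The vector $\hat v$ is a subgradient of $h$ at every point $\tau z_N$ with $\tau\ge0$. Use $B_k=I$ for $k\ge N$. Each of the next $T=\lfloor\|z_N\|^2/(2H_N)\rfloor$ steps subtracts $\hat v$, and the objective stays at least $H_N/2$. Thus

$$(N+T+1)\big(\phi(x_{N+T})-\phi^*\big)\ge\frac{\|z_N\|^2}4\to\infty\qquad(N\to\infty).$$

Restricting to the span of $x_0,\dots,x_{N+T}$, as in Corollary 4.1, shows that (b) fails. □

For example, let $\kappa_k=\min\{\kappa,1+(\log(k+2))^{-a}\}$ with $\kappa>1$ and $a>0$. Then (b) and (c) hold exactly when $a>1/2$.

## 5. Conclusions

On solvable convex problems, the nonmonotone variable metric BB method has a dimension-free polynomial rate for arbitrary uniformly bounded metrics. For $\kappa>1$, the best exponent valid for all Lipschitz constants is $\sigma_*/(\sigma_*+\chi)$, which quantifies the combined cost of the metrics and the line search. For nonincreasing bounds $\kappa_k$ on the condition numbers, a dimension-free $O(1/k)$ bound holds exactly when $\sum_k(\kappa_k-1)^2/(k+1)$ converges.

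Our lower bounds do not determine the best exponent for a prescribed $L>0$ or for the smooth case $h=0$. They also do not concern the asymptotic rate in a fixed finite dimension.

## References

1. E. G. Birgin, J. M. Martínez, M. Raydan, Nonmonotone spectral projected gradient methods on convex sets, *SIAM J. Optim.*, **10** (2000), 1196–1211.
2. J. Barzilai, J. M. Borwein, Two-point step size gradient methods, *IMA J. Numer. Anal.*, **8** (1988), 141–148.
3. L. Grippo, F. Lampariello, S. Lucidi, A nonmonotone line search technique for Newton's method, *SIAM J. Numer. Anal.*, **23** (1986), 707–716.
4. S. J. Wright, R. D. Nowak, M. A. T. Figueiredo, Sparse reconstruction by separable approximation, *IEEE Trans. Signal Process.*, **57** (2009), 2479–2493.
5. W. W. Hager, D. T. Phan, H. Zhang, Gradient-based methods for sparse recovery, *SIAM J. Imag. Sci.*, **4** (2011), 146–165.
6. Y. Huang, H. Liu, A Barzilai-Borwein type method for minimizing composite functions, *Numer. Algorithms*, **69** (2015), 819–838.
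7. C. Kanzow, L. Lehmann, Convergence of nonmonotone proximal gradient methods under the Kurdyka-Łojasiewicz property without a global Lipschitz assumption, arXiv:2411.12376.
8. X. Jia, K. Wang, Convergence theory of Grippo-type nonmonotone proximal gradient methods under local Lipschitz continuity and the Kurdyka-Łojasiewicz property, arXiv:2612.50481.
9. C. Lee, S. J. Wright, Inexact successive quadratic approximation for regularized optimization, *Comput. Optim. Appl.*, **72** (2019), 641–674.
10. P. L. Combettes, B. C. Vũ, Variable metric quasi-Fejér monotonicity, *Nonlinear Anal.*, **78** (2013), 17–31.
11. P. L. Combettes, B. C. Vũ, Variable metric forward-backward splitting with applications to monotone inclusions in duality, *Optimization*, **63** (2014), 1289–1318.
12. S. Bonettini, M. Prato, New convergence results for the scaled gradient projection method, *Inverse Probl.*, **31** (2015), 095008.
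13. S. Bonettini, I. Loris, F. Porta, M. Prato, Variable metric inexact line-search-based methods for nonsmooth optimization, *SIAM J. Optim.*, **26** (2016), 891–921.
14. S. Salzo, The variable metric forward-backward splitting algorithm under mild differentiability assumptions, *SIAM J. Optim.*, **27** (2017), 2153–2181.
15. X. Guo, C. Xu, Z. Zhu, B. Zhang, Nonmonotone variable metric Barzilai-Borwein method for composite minimization problem, *AIMS Math.*, **9** (2024), 16335–16353.
16. K. Amini, M. Ahookhosh, H. Nosratipour, An inexact line search approach using modified nonmonotone strategy for unconstrained optimization, *Numer. Algorithms*, **66** (2014), 49–78.
17. M. L. Buzano, Generalizzazione della diseguaglianza di Cauchy-Schwarz, *Rend. Sem. Mat. Univ. Politec. Torino*, **31** (1971/73), 405–409.
18. A. S. Nemirovsky, D. B. Yudin, *Problem complexity and method efficiency in optimization*, Wiley, 1983.
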